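# Symmetry-Breaking Priors Can Destroy Bayesian Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Drawing the prior means of the factors at random removes the rotational symmetry of the posterior in Bayesian matrix factorization. This has been proposed as a way to accelerate Markov chain Monte Carlo (MCMC) without losing accuracy. We prove that it can instead erase the entire signal. For every rank $r\ge2$ we give a criterion, in terms of random walks on the graph of observed entries, under which arbitrarily small random means leave the posterior asymptotically uncorrelated with the true matrix. The criterion holds when entries are observed between nearby sites in dimension at most four. In dimensions three and four, the zero-mean posterior reaches any prescribed accuracy from a bounded number of entries per row, while the perturbed posterior does no better than the zero matrix. For such local observations in every dimension, we also show that means independent of the data cannot remove the slow modes of the Gibbs sampler without losing the signal.

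**Keywords:** matrix completion, Bayesian inference, posterior symmetry breaking, prior misspecification, Gibbs sampling, Imry–Ma phenomenon

## 1 Introduction

In *matrix completion* one estimates a matrix $\mathbf X^*\in\mathbb R^{m\times n}$ from noisy entries
$$y_{ij}=x^*_{ij}+\eta_{ij},\qquad (i,j)\in\Lambda .$$
The Bayesian approach writes the unknown as $\mathbf X=\mathbf A\mathbf B^\top$, with $r$ columns in each factor, and places Gaussian priors on the factors. The set $\Lambda$ often has a geometry: sensors measure their neighbors, and separate studies share only a few items. We study how this geometry interacts with the prior.

### 1.1 Related Works

Gibbs sampling for this model goes back to Salakhutdinov and Mnih (2008). De, Salehi and Gorodetsky (2020) classified the transformations $(\mathbf A,\mathbf B)\mapsto(\mathbf A\mathbf W,\mathbf B\mathbf W^{-\top})$ that preserve the posterior. They showed that linearly independent prior means remove all but the identity, and suggested drawing the means at random. In experiments with a constant fraction of observed entries, they found lower autocorrelations and equal or better accuracy. Their theorems concern only the symmetries, which leaves open whether these benefits hold in general.

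Other work keeps the symmetry and analyzes sampling near an orbit of modes (Moitra and Risteski, 2020), or changes the parameterization (Cui and Gorodetsky, 2024). The risk bounds of Mai and Alquier (2015) allow general sampling distributions, but weight the error by that distribution. For local observations, Abbe et al. (2018) proved that group synchronization is possible on grids of dimension at least three at low noise; see also Garban and Spencer (2022). They use the unpredictable paths of Benjamini, Pemantle and Peres (1998), and we adapt their estimator. Sun et al. (2026) study lattice inference with a mismatched temperature and noise level, which do not break the symmetry.

The mechanism behind our main theorem comes from physics. Imry and Ma (1975) predicted that a weak random field destroys the order of a magnet with continuous symmetry in dimension $d\le4$. Aizenman and Wehr (1990) proved this for rotation-invariant field distributions. Dario, Harel and Peled (2024) obtained rates for Gaussian fields in boxes of side $L$, with an inverse power of $\log\log L$ when $d=4$.

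Our proof combines a disorder-averaged Bogoliubov inequality (compare Mermin, 1967, and the replica argument of Schuster, 1977) with the inequality of Schwartz and Soffer (1985); see also Itoi and Sakamoto (2020). By rotating the *true factors*, we dispense with any symmetry of the prior or of the law of its means. A maximum principle replaces the lattice structure.

### 1.2 Our Contributions

Our contributions are threefold:

- **Random means can erase the signal.** Theorem 5 bounds the correlation between the posterior and the truth on an arbitrary observation pattern. For bands of width $R$ in dimensions three and four, the mean squared error jumps from $O(R^{-d})$ with zero means (Theorem 4) to at least that of the zero matrix (Corollary 9). This happens for Gaussian or uniform means of any fixed size, however small.
- **Data-independent means cannot be both fast and accurate.** Consider bands of side $L$ in any dimension. If the reconstruction beats the zero matrix by a fixed margin, then a linear functional of $\mathbf X$ stays correlated for order $L^2$ Gibbs sweeps (Theorem 7).
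- **The damage comes from independence.** Means with the same Gaussian law, suitably coupled to the data, break every symmetry and at most double the optimal error (Proposition 8).

The method also gives an inverse power of a single logarithm for the four-dimensional random-field $O(r)$ model on the torus (Proposition 10).

Section 2 sets up the model and treats zero means. Section 3 states the main results, Section 4 applies them to examples, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Notations and Bayesian Inference Setup

### 2.1 Notations

We regard $\Lambda$ as the edge set of a bipartite graph. Its vertex set $V$ consists of the rows and the columns, and $N=m+n$. The letter $i$ denotes a row, $j$ a column, and $u,v$ arbitrary vertices. Let $z_v\in\mathbb R^r$ be the row of $\mathbf A$ or $\mathbf B$ attached to $v$, so that $x_{ij}=z_i^\top z_j$. Likewise, $\xi_v$ denotes the rows of the true factors $\mathbf A^*,\mathbf B^*$, and $x^*_{ij}=\xi_i^\top\xi_j$.

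The graph Laplacian $\mathcal L$ is defined by $\theta^\top\mathcal L\theta=\sum_{(i,j)\in\Lambda}(\theta_i-\theta_j)^2$. For $t>0$ put
$$\mathbf G=(\mathcal L+t\mathbf I)^{-1},\qquad \kappa_v(t)=\sum_{u\in V}G_{uv}^2 .$$
If $w_s,w'_s$ are independent continuous-time random walks from $v$ with generator $-\mathcal L$, then
$$\kappa_v(t)=\iint e^{-t(s+s')}\,\mathbb P(w_s=w'_{s'})\,ds\,ds' .$$
Thus $\kappa_v$ measures how often two walks intersect.

In the *band pattern* of dimension $d$, width $R\ge1$ and side $L\ge2R+1$, rows and columns are both indexed by $(\mathbb Z/L\mathbb Z)^d$. The entry $(i,j)$ is observed when $\|i-j\|_\infty\le R$ in the periodic distance.

### 2.2 Prior and Likelihood Models

We use the priors of De, Salehi and Gorodetsky (2020). The $z_v$ are independent $\mathcal N(\mu_v,\mathbf T_v^{-1})$, where $\mathbf T_v$ is a diagonal matrix $\mathbf T_a$ for rows and a diagonal matrix $\mathbf T_b$ for columns. With noise precision $\tau$, the posterior density is proportional to $e^{S_0}$, where
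$$S_0=-\frac\tau2\sum_{(i,j)\in\Lambda}(y_{ij}-z_i^\top z_j)^2-\frac12\sum_{v}(z_v-\mu_v)^\top\mathbf T_v(z_v-\mu_v).\tag{1}$$
We write $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ for posterior averages, and $\mathbb E$ for the average over the truth, the data and the means. The reconstruction is $\hat{\mathbf X}=\langle\mathbf X\rangle$, and its error is
$$\mathrm{MSE}=\frac1{mn}\,\mathbb E\|\hat{\mathbf X}-\mathbf X^*\|_F^2 .$$

**Assumption 1.** *The rank is $r\ge2$, and the means are independent of $(\xi,y)$. For some $K\ge2$:*

- *all degrees are at most $K$, and $\min(m,n)\ge N/K$;*
- *all precisions lie in $[1/K,K]$;*
- *the moments $\mathbb E|\xi_v|^8$, $\mathbb E|\mu_v|^8$ and $\mathbb E y_{ij}^8$ are at most $K$.*

The letter $C$ denotes constants that depend only on $r$ and $K$, and on $d$ for band patterns. They are built from finitely many sums, products and powers, so they grow at most polynomially in $K$.

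We speak of *model data* when the $\xi_v$ are independent $\mathcal N(0,\mathbf I_r)$ and the noises are independent $\mathcal N(0,\sigma^2)$, independent of $\xi$. The zero matrix then has error $r$. The *matched prior* has $\mu=0$, $\mathbf T_v=\mathbf I_r$ and $\tau=\sigma^{-2}$.

### 2.3 The Posterior and its Local Rotations

The factors are unbounded, but conjugacy controls their moments.

**Lemma 2.** *Suppose the degrees and precisions are bounded as in Assumption 1. Under the density proportional to $\exp(S_0+\sum_vf_v^\top z_v)$,*
$$\langle|z_v|^8\rangle\le C\Big(1+\sum_{u\sim v}y_{uv}^8+|\mu_v|^8+|f_v|^8\Big).$$

*Proof.* Let $\mathbf Z$ have rows $z_u^\top$ for $u\sim v$, and let $y_v$ collect the corresponding observations. Given the other variables, $z_v$ is Gaussian with precision $\mathbf P=\mathbf T_v+\tau\mathbf Z^\top\mathbf Z$ and mean $\mathbf P^{-1}(\tau\mathbf Z^\top y_v+\mathbf T_v\mu_v+f_v)$. We have $\|\mathbf P^{-1}\|\le K$ and $\|\sqrt\tau\,\mathbf P^{-1/2}\mathbf Z^\top\|\le1$. So the bound holds conditionally, uniformly in $\mathbf Z$. ∎

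Our basic tool is an integration by parts. Let $\omega$ denote all the random inputs, and let $\langle\cdot\rangle$ have density proportional to $e^{S(\omega,z)}$. Suppose a one-parameter group acts on $\omega$ preserving its law, and acts on $z$ by rotations. Write $D$ for the derivative along the joint action.

In our applications, $S$ and the observables are polynomials in $z$ whose coefficients are smooth along the action. Also, $e^S$ has Gaussian decay or $z$ lies in a compact set. We may therefore differentiate under the integral over $z$.

**Proposition 3.** *Suppose $f$ and $DS$ are square integrable, and $Df$ and $D^2S$ are integrable, under $\mathbb E\langle\cdot\rangle$. Then*
$$\big(\mathbb E\langle Df\rangle\big)^2\le\mathbb E\operatorname{Var}(f)\cdot\mathbb E\langle-D^2S\rangle .$$

*Proof.* After a change of variables in $z$, the derivative of $\langle f\rangle$ along the action on $\omega$ is $\langle Df\rangle+\operatorname{Cov}(f,DS)$. Its expectation vanishes, because the law of $\omega$ is preserved. Hence
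$$\mathbb E\langle Df\rangle=-\mathbb E\operatorname{Cov}(f,DS).$$
The same identity with $f=DS$ gives $\mathbb E\operatorname{Var}(DS)=\mathbb E\langle-D^2S\rangle$. Now apply Cauchy–Schwarz. ∎

Given a deterministic $\theta\in\mathbb R^V$, we use two actions with parameter $s$.

**(R1)** For model data, fix $k\ne k'$ and rotate these two coordinates of $\xi_v$ by the angle $s\theta_v$. Thus $D\xi_{vk}=-\theta_v\xi_{vk'}$ and $D\xi_{vk'}=\theta_v\xi_{vk}$. Keep $\eta$, $\mu$ and $z$ fixed. The data move with $\xi$.

**(R2)** For i.i.d. $\mathcal N(0,\varepsilon^2)$ means and scalar matrices $\mathbf T_a,\mathbf T_b$, fix $l\ne l'$. Rotate these two coordinates of both $\mu_v$ and $z_v$ in the same way. Keep $\xi$ and $y$ fixed.

Both actions leave the prior term of (1) unchanged. Along either one, the residual $y_{ij}-x_{ij}$ has the form
$$c+p\cos\big(s(\theta_i-\theta_j)\big)+p'\sin\big(s(\theta_i-\theta_j)\big),\qquad |p|,|p'|\le|\xi_i||\xi_j|+|z_i||z_j| .$$
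Therefore
$$|D^2S_0|\le C\sum_{(i,j)\in\Lambda}(\theta_i-\theta_j)^2\big(y_{ij}^2+|\xi_i|^2|\xi_j|^2+|z_i|^2|z_j|^2\big).\tag{2}$$
Only differences of $\theta$ appear here, even though the posterior has no symmetry.

### 2.4 Accuracy with Zero Mean Priors

Local observations carry enough information to complete the whole matrix.

**Theorem 4 (Recovery with zero means).** *Take model data on a band pattern of dimension $d\ge2$, and the matched prior. For each $\alpha\in(1/2,1)$ there is $C_0=C_0(r,\sigma,d,\alpha)$ such that*
$$\mathrm{MSE}\le C_0R^{-d}\sum_{k=1}^Lk^{-\alpha(d-1)} .$$
*In particular, for $d\ge3$ the error is $O(R^{-d})$ uniformly in $L$.*

The proof is in Appendix A.

## 3 Losing the Signal with Non-Zero Mean Priors

Call a law on $\mathbb R$ *$(J,\delta)$-regular* if it equals $(1-\delta)\nu+\delta\nu'$ for probability measures $\nu,\nu'$, where $\nu$ has a $C^1$ density $g$ with Fisher information $\int g'^2/g\le J$. The usual choices are regular:

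- A Gaussian law of variance $\varepsilon^2$ is $(\varepsilon^{-2},0)$-regular.
- A uniform law on an interval of length $\varepsilon$ is $(2\pi^2/(\delta\varepsilon^2),\delta)$-regular for $0<\delta\le1/2$. Cut off its ends with $\sin^2$ ramps of width $\delta\varepsilon$.
- For every $\delta>0$, a piecewise continuous density is $(J,\delta)$-regular with some finite $J$. Approximate it from below by squares of smooth compactly supported functions.

**Theorem 5 (Random means erase the signal).** *Suppose Assumption 1 holds, together with one of the following conditions.*

1. *The data are model data, and the entries of the means are independent with $(J,\delta)$-regular laws.*
2. *The law of $(\xi,y)$ is arbitrary, $\mathbf T_a$ and $\mathbf T_b$ are scalar matrices, and the entries of the means are i.i.d. $\mathcal N(0,\varepsilon^2)$. In this case put $J=\varepsilon^{-2}$ and $\delta=0$.*

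*Let $0<t\le1$ and $\kappa>0$, and let $b$ be the fraction of vertices with $\kappa_v(t)<\kappa$. Define*
$$\Delta=\Big(\frac J\kappa\Big)^{1/4}+b+\sqrt\delta+\frac1{t\sqrt N}.$$
*Then*
$$\frac1N\,\mathbb E\big\langle\|\mathbf A^{*\top}\mathbf A\|_F\big\rangle\le C\Delta,\qquad \frac1{mn}\,\mathbb E\big\langle|\operatorname{trace}(\mathbf X^{*\top}\mathbf X)|\big\rangle\le C\Delta^{2/3}.\tag{3}$$
*Consequently,*
$$\mathrm{MSE}\ge\frac1{mn}\,\mathbb E\|\mathbf X^*\|_F^2-C\Delta^{2/3}.$$

The proof is in Appendix B. The idea is that correlation with the truth forces the posterior covariance to be as large as a multiple of $\mathbf G$. The random means then displace the posterior mean at $v$ by a squared amount of order $\kappa_v/J$. Lemma 2 forbids such a displacement when $\kappa_v$ is large.

The second condition needs no model for the data. It shows that, when $\Delta$ is small, two analysts who differ only in their random seeds report uncorrelated reconstructions.

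**Corollary 6.** *Fix any data with $|y_{ij}|\le K$, and let the pattern, precisions and means be as in the second case of Theorem 5. Let $\hat{\mathbf X}$ and $\hat{\mathbf X}'$ come from two independent draws of the means. Then*
$$\frac1{mn}\,\mathbb E\,|\operatorname{trace}(\hat{\mathbf X}'^{\top}\hat{\mathbf X})|\le C\Delta^{2/3}.$$

*Proof.* Let $\xi$ be a draw from the second posterior. It is independent of the first set of means, and Lemma 2 bounds its eighth moments. Apply (3), with a larger $K$, and then Jensen's inequality. ∎

We turn to efficiency. One sweep of the Gibbs sampler draws $\mathbf A$ given $\mathbf B$, and then $\mathbf B$ given $\mathbf A$. Let $\mathbf X^{(s)}$ be the product after $s$ sweeps, started from the posterior. In the next theorem the means may be zero, deterministic or random.

**Theorem 7 (Accuracy forces slow sampling).** *Suppose Assumption 1 holds, with model data on a band pattern of any dimension. If $\mathrm{MSE}\le r-\gamma$ for some $\gamma>0$, then there is a linear functional $f(\mathbf X)$, with coefficients depending on the truth, such that*
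$$\frac{\mathbb E\operatorname{Cov}\big(f(\mathbf X^{(0)}),f(\mathbf X^{(s)})\big)}{\mathbb E\operatorname{Var}\big(f(\mathbf X)\big)}\ge1-\frac{Cs}{\gamma^4L^2}\qquad\text{for all }s\ge1 .$$

The proof is in Appendix C. The slow quantity depends only on the identified matrix $\mathbf X$, so aligning the sampled factors afterwards does not affect it.

Independence from the data is essential in Theorem 5. The following construction is one step of stochastic localization (Eldan, 2020).

**Proposition 8.** *Take model data on any pattern, and let $0<\varepsilon<1$. Draw $z'$ from the matched posterior, and set*
$$\mu_v=\varepsilon^2z'_v+\varepsilon\sqrt{1-\varepsilon^2}\,g_v,\qquad \mathbf T_v=(1-\varepsilon^2)^{-1}\mathbf I_r,\qquad \tau=\sigma^{-2},$$
*with independent standard Gaussian vectors $g_v$. Then the entries of the means are i.i.d. $\mathcal N(0,\varepsilon^2)$, and the error is at most twice that of the matched prior.*

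*Proof.* The pair $(z',y)$ has the law of $(\xi,y)$. Hence $\mu$ has the stated law, and $z'_v\mid\mu\sim\mathcal N(\mu_v,\mathbf T_v^{-1})$ independently over $v$. Also, $y$ and $\mu$ are independent given $z'$. So (1) describes the law of $z'$ given $(y,\mu)$.

Let $\mathbf X'$ be the product formed from $z'$. Since $(z',\mu)$ and $\xi$ are independent given $y$, Jensen's inequality gives
$$\mathbb E\|\hat{\mathbf X}-\mathbf X^*\|_F^2\le\mathbb E\|\mathbf X'-\mathbf X^*\|_F^2=2\,\mathbb E\big\|\mathbf X^*-\mathbb E[\mathbf X^*\mid y]\big\|_F^2 .\qquad∎$$

## 4 Examples

### 4.1 Example 1: Band Patterns

**Corollary 9.** *Take model data on a band pattern of dimension $d\le4$, with $r\ge2$ and fixed precisions. Let the entries of the means be i.i.d. and independent of $(\xi,y)$.*

*(a) Fix $R$, and fix any law for the means with a piecewise continuous density and a finite eighth moment. Then*
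$$\liminf_{L\to\infty}\mathrm{MSE}\ge r .$$

*(b) For $\mathcal N(0,\varepsilon^2)$ means with $0<\varepsilon\le1$,*
$$\mathrm{MSE}\ge r-C\begin{cases}\varepsilon^{-1/3}L^{-d(4-d)/(36-3d)},&d\le3,\\ (\varepsilon^2\log L)^{-1/6},&d=4.\end{cases}$$

*(c) For $d\in\{2,3,4\}$ there are widths $R(L)$ for which $\mathrm{MSE}\to0$ under the matched prior, while $\liminf\mathrm{MSE}\ge r$ under $\mathcal N(0,\varepsilon^2)$ means for every fixed $0<\varepsilon\le1$.*

*Proof.* The graph is vertex-transitive, so $\kappa_v(t)=\operatorname{trace}(\mathbf G^2)/N$ for every $v$. We take this value as $\kappa$, so that $b=0$.

For $k\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$, consider the Fourier mode of frequency $k$, placed on both rows and columns. It is an eigenvector of $\mathcal L$ with eigenvalue
$$\sum_{\|x\|_\infty\le R}(1-\cos k^\top x)\le C\|k\|_\infty^2 .$$
For $0<s\le1$, at least $L^d(\sqrt s/2\pi)^d$ frequencies satisfy $\|k\|_\infty^2\le s$. Using $(a+t)^{-2}=2\int_a^\infty(s+t)^{-3}ds$, we get
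$$\kappa\ge\frac1C\int_0^1\frac{s^{d/2}}{(s+t)^3}\,ds\ge\frac1C\begin{cases}t^{-(4-d)/2},&d\le3,\\ \log(1/t),&d=4.\end{cases}\tag{4}$$

For (a), apply Theorem 5 and let $L\to\infty$, then $t\to0$, and then $\delta\to0$.

For (b), take $t=L^{-4d/(12-d)}$ when $d\le3$, and $t=1/L$ when $d=4$.

For (c), the constant in (b) is polynomial in $R$. So the correction in (b) still vanishes for $R=\lceil L^c\rceil$ when $d\le3$, and for $R=\lceil(\log L)^c\rceil$ when $d=4$, if $c>0$ is small. The bound of Theorem 4 tends to zero, provided we take $\alpha>1-2c$ when $d=2$. ∎

### 4.2 Example 2: Weakly Linked Data Sets

Theorem 5 needs no lattice. Suppose $V$ splits into $q$ groups of $p$ vertices, and at most $\ell$ observed entries link any one group to the rest. Keep $K$ fixed, and fix a law for the means as in Corollary 9(a). We claim that the correlations in (3) vanish when
$$q\to\infty\qquad\text{and}\qquad \ell/\sqrt p\to0,$$
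however well connected each group is internally.

For $v$ in a group $U$, put $a_v=t\sum_{u\in U}G_{uv}$. The matrix $t\mathbf G$ is stochastic, so $a_v\in[0,1]$. Cauchy–Schwarz gives
$$\mathbf 1_U^\top\mathbf G\mathbf 1_U\ge\frac{p^2}{\ell+tp},\qquad \kappa_v(t)\ge\frac{a_v^2}{t^2p}.$$
By the first bound, the average of $1-a_v$ is at most $\ell/(tp)$. So we may take $\kappa=1/(4t^2p)$ and $b\le2\ell/(tp)$. With $t=c/\sqrt p$,
$$\Delta\le(4Jc^2)^{1/4}+\frac{2\ell}{c\sqrt p}+\sqrt\delta+\frac1{c\sqrt q}.$$
Pass to the limit, then let $c\to0$, and then $\delta\to0$.

### 4.3 Example 3: The Random-Field $O(r)$ Model

On a finite vertex-transitive graph, consider unit vectors $z_v\in\mathbb R^r$, $r\ge2$, with density proportional to $e^S$, where
$$S=\beta\Big(\sum_{u\sim v}z_u^\top z_v+\varepsilon\sum_vg_v^\top z_v+t\sum_vz_{v1}\Big).$$
Here the $g_v$ are independent standard Gaussian vectors. Let $M=\mathbb E\langle z_{v1}\rangle$.

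**Proposition 10.** *For all $\beta,\varepsilon,t>0$ we have $\varepsilon^2M^4\kappa_v(t)\le1$. On the nearest-neighbor torus of dimension four, for $t<1$,*
$$|M|\le C\big(\varepsilon^2\log(1/t)\big)^{-1/4}$$
*with an absolute constant $C$.*

*Proof.* Rotate the first two coordinates of $g_v$ and $z_v$ as in (R2). Then $\mathbb E\langle-D^2S\rangle\le\beta\,\theta^\top(\mathcal L+t\mathbf I)\theta$. Put $\chi_{uv}=\mathbb E\operatorname{Cov}(z_{u2},z_{v2})$. Proposition 3, with $f=\sum_va_vz_{v2}$ and $\theta=\mathbf Ga$, gives $\chi\succeq\beta^{-1}M^2\mathbf G$.

Gaussian integration by parts gives $\mathbb E[\langle z_{u2}\rangle g_{v2}]=\beta\varepsilon\chi_{uv}$. By Bessel's inequality, $\beta^2\varepsilon^2\operatorname{trace}(\chi^2)\le N$. The two bounds prove the first claim. The computation (4) applies to this torus too, and gives the second. ∎

At $t=L^{-2}$ this is an inverse power of $\log L$. The bound of Dario, Harel and Peled (2024) is an inverse power of $\log\log L$. Theirs is uniform over boundary conditions, whereas ours concerns the torus.

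## 5 Conclusion

Breaking the symmetry of a posterior need not be a small change to the inference. When random walks on the observation graph intersect often, arbitrarily weak random means determine the reconstruction in place of the data. On band patterns, data-independent means that preserve accuracy also preserve slow modes.

Three questions remain open.

- We expect small random means to be harmless on wide bands of dimension $d\ge5$, but we have not proved this. Theorem 5 also gives no obstruction on expanders or on the dense patterns in the experiments of De, Salehi and Gorodetsky (2020).
- For deterministic means we prove only the trade-off of Theorem 7.
- Rank one has no continuous rotation and needs a different argument.

## Appendix A. Proof of Theorem 4

We use the following published result.

**Lemma 11** (Benjamini, Pemantle and Peres, 1998, Theorem 1.1(a) of the arXiv version). *For each $\alpha<1$ there is an integer-valued process $(W_k)_{k\ge0}$ with steps $\pm1$ such that*
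$$\mathbb P(W_{p+k}=x\mid W_0,\dots,W_p)\le C_\alpha k^{-\alpha}$$
*for all $p\ge0$, $k\ge1$ and $x\in\mathbb Z$.*

By subtracting $W_0$ we may assume that $W_0=0$. From now on, $W$ denotes a vector of $d-1$ independent copies of this process.

Under the matched prior, $\hat x_{ij}=\mathbb E[x^*_{ij}\mid y]$ minimizes the mean squared error. It therefore suffices to construct one good estimator for each pair $(i,j)$. Since $\mathrm{MSE}\le r$, we may assume $R\ge20$.

**Step 1: a random path.** Reversing the first axis if necessary, lift $i$ and $j$ to $\mathbb Z^d$ so that $L/2\le j_1-i_1\le L$ and $\|j-i\|_\infty\le L$. Let $\ell$ be the odd integer in $[4L/R,\,4L/R+2)$, so that $9\le\ell\le5L/R$. Put $\rho=\lfloor R/20\rfloor$ and
$$p_s=\lfloor i+s(j-i)/\ell\rfloor ,$$
with the floor taken in each coordinate. The first coordinate of $p_s$ increases by at least $\rho$ at each step.

Let the $U_s$ be independent and uniform on $\{0,\dots,\rho-1\}^d$. Define $v_0=i$, $v_\ell=j$ and
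$$v_s=p_s+U_s+\rho\,(0,W_{\min(s,\ell-s)}),\qquad 0<s<\ell .$$
Regard $v_s$ as a row for even $s$ and as a column for odd $s$. Consecutive points are within distance $R/4+2\rho\le R$. So they form a path $\Gamma$ of observed entries.

The first coordinates of the interior points lie in disjoint deterministic intervals inside $(i_1,j_1)$. Hence $\Gamma$ is self-avoiding on the torus, and an independent copy $\Gamma'$ can meet it only at equal times. Moreover, $\|v_s-v'_s\|_\infty<\rho\ell\le L/4$. So the two paths meet at an interior time $s$ exactly when $U_s=U'_s$ and $W_{\min(s,\ell-s)}=W'_{\min(s,\ell-s)}$.

**Step 2: the estimator.** Let $T_\Gamma$ be the product of the observations along $\Gamma$, and let $T$ be its average over $\Gamma$. Integrating out the noises and the interior factors gives
$$\mathbb E[T_\Gamma\mid\xi_i,\xi_j]=\xi_i^\top\xi_j .$$
Since $\mathbb E(\xi_i^\top\xi_j)^2=r$, it follows that $\mathbb E(T-x^*_{ij})^2=\mathbb ET^2-r$.

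Fix two paths with $H$ common interior vertices. If $H=0$, then $\mathbb E\,T_\Gamma T_{\Gamma'}=r$. In general, condition on the factors at all common vertices, including the endpoints. Between consecutive common vertices $u$ and $v$, the paths contribute $(\xi_u^\top\xi_v)^2+\sigma^2$ if they share a single edge, and $(\xi_u^\top\xi_v)^2$ otherwise. Both are at most $(|\xi_u|^2+\sigma)(|\xi_v|^2+\sigma)$.

Put $c_0=\mathbb E(|\xi_v|^2+\sigma)^2\ge2$. Then $\mathbb E\,T_\Gamma T_{\Gamma'}\le c_0^{H+1}$, and so in all cases
$$\mathbb E\,T_\Gamma T_{\Gamma'}-r\le2c_0\,(c_0^H-1).$$

**Step 3: counting intersections.** Let $H_0$ count the integers $1\le k\le(\ell-1)/2$ with $W_k=W'_k$. Each corresponds to two interior times. The average of $c_0^H$ over $U$ and $U'$ is therefore at most
$$(1+c_0\rho^{-d})^{2H_0}\le(1+a)^{H_0},\qquad a=3c_0^2\rho^{-d}.$$
Put $P=\sum_{k=1}^L(C_\alpha k^{-\alpha})^{d-1}$. Expand $(1+a)^{H_0}$ over sets of coincidence times, condition on $W'$, and apply Lemma 11 at the successive times. This gives
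$$\mathbb E(1+a)^{H_0}\le\sum_{p\ge0}(aP)^p .$$
If $aP\le1/2$, we conclude that $\mathbb E(T-x^*_{ij})^2\le4c_0aP$. Otherwise $\mathrm{MSE}\le r\le2raP$. Since $\rho\ge R/40$, the theorem follows. ∎

## Appendix B. Proof of Theorem 5

We need a lemma that is a discrete relative of Frostman's maximum principle.

**Lemma 12.** *Let $V_0=\{v:\kappa_v(t)\ge\kappa\}$. If $p\ge0$ is supported on $V_0$, then*
$$\sum_{u,v}p_up_vG_{uv}^2\ge\frac\kappa N\Big(\sum_vp_v\Big)^2 .$$

*Proof.* We may assume that $V_0$ is non-empty. Let $p$ minimize the left side over probability vectors on $V_0$, and let $Q>0$ be the minimum. Put $U(v)=\sum_up_uG_{uv}^2$. By first-order optimality, $U=Q$ on the support of $p$.

If $u$ is in the support and $v$ is not, then
$$(\deg v+t)\,G_{uv}=\sum_{v'\sim v}G_{uv'} .$$
By Cauchy–Schwarz, such a $v$ satisfies
$$U(v)\le\Big(\frac{\deg v}{\deg v+t}\Big)^2\max U<\max U .$$
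So the maximum of $U$ is attained on the support, and $U\le Q$ everywhere. Summing over $v$ gives
$$NQ\ge\sum_vU(v)=\sum_up_u\kappa_u(t)\ge\kappa .\qquad∎$$

We now prove the theorem. Step 1 tilts the posterior toward the truth. Steps 2 and 3 bound a covariance matrix from below and from above, and Step 4 compares the two bounds. Steps 5 and 6 return to the original posterior.

**Step 1: the tilted posterior.** Fix $k,l\in\{1,\dots,r\}$, and choose $k'\ne k$ and $l'\ne l$.

In case 1, realize the law of $\mu_{vl}$ as its defining mixture, independently over $v$. Let $w_v\in\{0,1\}$ indicate that the smooth component was chosen, so that $\mathbb P(w_v=0)=\delta$. We use the action (R1), which leaves $w$ fixed. In case 2, put $w_v=1$ and use (R2). Define
$$\phi_v=w_v\,\xi_{vk}z_{vl},\qquad \psi_v=\begin{cases}w_v\,\xi_{vk'}z_{vl}&\text{in case 1},\\ \xi_{vk}z_{vl'}&\text{in case 2}.\end{cases}$$
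In both cases,
$$D\psi_v=\theta_v\phi_v,\qquad D\phi_v=-\theta_v\psi_v .$$

Let $\Phi=\sum_i\phi_i$, summed over the rows. For $|h|\le t$, let $\langle\cdot\rangle_h$ have density proportional to $e^{S_h}$, where $S_h=S_0+h\Phi$. By Lemma 2,
$$\mathbb E\langle|z_v|^8\rangle_h\le C .\tag{5}$$
With Hölder's inequality, this gives all the integrability required below. Put
$$o_v(h)=\mathbb E\langle\phi_v\rangle_h,\qquad \mathbf O=\operatorname{diag}(o_v(h)),\qquad \chi_{uv}=\mathbb E\operatorname{Cov}_h(\psi_u,\psi_v).$$
Note that $|o_v(h)|\le C$. The value of $h$ is fixed in Steps 2–4.

**Step 2: a lower bound on $\chi$.** We have $D^2\Phi=-\sum_i\theta_i^2\phi_i$. Together with (2) and (5), this gives
$$\mathbb E\langle-D^2S_h\rangle_h\le C\,\theta^\top(\mathcal L+t\mathbf I)\,\theta .$$
Apply Proposition 3 to $f=\sum_va_v\psi_v$, with $a\in\mathbb R^V$:
$$(a^\top\mathbf O\theta)^2\le C\,(a^\top\chi a)\;\theta^\top(\mathcal L+t\mathbf I)\,\theta .$$
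The deterministic choice $\theta=\mathbf G\mathbf Oa$ yields
$$\mathbf O\mathbf G\mathbf O\preceq C\chi .\tag{6}$$

**Step 3: an upper bound on $\chi$.** In case 1, let $g_v$ be the density of the smooth component of $\mu_{vl}$. Define
$$\zeta_v=-\frac{\xi_{vk'}}{(\mathbf T_v)_{ll}}\,\frac{g_v'(\mu_{vl})}{g_v(\mu_{vl})}\quad\text{if }w_v=1,\qquad \zeta_v=0\quad\text{if }w_v=0 .$$
In case 2, define
$$\zeta_v=\frac{\xi_{vk}}{(\mathbf T_v)_{l'l'}}\,\frac{\mu_{vl'}}{\varepsilon^2}.$$
Given $(\xi,y)$, the $\zeta_v$ are independent and centered. They are therefore orthogonal in $L^2$, and $\mathbb E\zeta_v^2\le CJ$.

For any coordinate $c$, with the other inputs fixed,
$$\frac{\partial\langle\psi_u\rangle_h}{\partial\mu_{vc}}=(\mathbf T_v)_{cc}\operatorname{Cov}_h(\psi_u,z_{vc}).$$
Integrate by parts in $\mu_{vl}$ in case 1, conditionally on $w_v=1$, and in $\mu_{vl'}$ in case 2. There are no boundary terms, because the product of $\langle\psi_u\rangle_h$ and the density is integrable and has an integrable derivative. We obtain
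$$\mathbb E\big[\langle\psi_u\rangle_h\,\zeta_v\big]=\chi_{uv}.$$
Bessel's inequality now gives
$$\sum_v\chi_{uv}^2\le CJ\,\mathbb E\big[\langle\psi_u\rangle_h^2\big]\le CJ .$$
Summing over $u$,
$$\operatorname{trace}(\chi^2)\le CJN .\tag{7}$$

**Step 4: the mean overlaps are small.** If $0\preceq\mathbf P\preceq\mathbf Q$, then $\operatorname{trace}\mathbf P^2\le\operatorname{trace}\mathbf P\mathbf Q\le\operatorname{trace}\mathbf Q^2$. So (6) and (7) imply
$$\sum_{u,v}o_u^2\,o_v^2\,G_{uv}^2\le CJN .$$
Lemma 12, with $p_v=o_v^2$ on $V_0$, gives $\sum_{v\in V_0}o_v^2\le CN(J/\kappa)^{1/2}$. Use Cauchy–Schwarz on $V_0$, and $|o_v|\le C$ on its complement. This proves
$$\sum_v|o_v(h)|\le CN\big((J/\kappa)^{1/4}+b\big)\qquad\text{for all }|h|\le t .\tag{8}$$

**Step 5: removing the tilt.** Put $F_h=\log\langle e^{h\Phi}\rangle_0$. Then $F_0=0$ and $\frac d{dh}\mathbb EF_h=\sum_io_i(h)$. By (8),
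$$\mathbb EF_{\pm t}\le CNt\big((J/\kappa)^{1/4}+b\big).\tag{9}$$

Let $\mathbb E'$ denote $\mathbb E$ in case 1, and the expectation given $(\xi,y)$ in case 2. We have $\mathbb E'\langle\Phi\rangle_0=0$. In case 1 this follows from the symmetry $\xi\mapsto-\xi$, which fixes the data. In case 2 it follows from $(\mu,z)\mapsto(-\mu,-z)$. Jensen's inequality then gives $\mathbb E'F_h\ge0$.

Next we claim that
$$\mathbb E(F_h-\mathbb E'F_h)^2\le CN .\tag{10}$$
Delete from $S_0$ the terms that do not depend on $z$, and write $F_h=\log Z_h-\log Z_0$ with $Z_h=\int e^{S_h}dz$. Under $\mathbb E'$, the independent inputs are the $\xi_v$, $(\mu_v,w_v)$ and $\eta_{ij}$ in case 1, and the $\mu_v$ in case 2.

Replace one input by an independent copy, and mark the resulting objects with a tilde. The difference $\tilde S_h-S_h$ is a sum of at most $K+2$ terms, each of one of the forms
$$\tau(\tilde y_{ij}-y_{ij})x_{ij},\qquad(\tilde\mu_v-\mu_v)^\top\mathbf T_vz_v,\qquad h(\tilde\phi_v-\phi_v).$$
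By Jensen's inequality, $\log\tilde Z_h-\log Z_h$ lies between the averages of $\tilde S_h-S_h$ under the two tilted posteriors. By (5) and Hölder's inequality, both averages have second moment at most $C$. There are at most $CN$ inputs. The Efron–Stein inequality, applied to $\log Z_h$ and to $\log Z_0$, proves (10).

Since $e^{t|\Phi|}\le e^{t\Phi}+e^{-t\Phi}$, we have
$$t\langle|\Phi|\rangle_0\le\log2+(F_t)_++(F_{-t})_+ .$$
Also $(F_h)_+\le\mathbb E'F_h+|F_h-\mathbb E'F_h|$, because $\mathbb E'F_h\ge0$. Combining these with (9) and (10),
$$\frac1N\,\mathbb E\langle|\Phi|\rangle_0\le C\Big((J/\kappa)^{1/4}+b+\frac1{t\sqrt N}\Big).$$

**Step 6: from the factors to the matrix.** The $(k,l)$ entry of $\mathbf A^{*\top}\mathbf A$ differs from $\Phi$ by $\sum_i(1-w_i)\xi_{ik}z_{il}$. By Cauchy–Schwarz, this has mean absolute value at most $CN\sqrt\delta$. Summing over $k$ and $l$ proves the first bound in (3).

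Put $U=\|\mathbf A^{*\top}\mathbf A\|_F/N$ and $U'=\|\mathbf B^{*\top}\mathbf B\|_F/N$. By (5), both have fourth moments at most $C$. Moreover, $|\operatorname{trace}(\mathbf X^{*\top}\mathbf X)|\le N^2UU'$. Hölder's inequality gives
$$\mathbb E\langle UU'\rangle\le\big(\mathbb E\langle U\rangle\big)^{2/3}\big(\mathbb E\langle UU'^3\rangle\big)^{1/3}\le C\Delta^{2/3},$$
which is the second bound in (3). The bound on the error follows from
$$\|\hat{\mathbf X}-\mathbf X^*\|_F^2\ge\|\mathbf X^*\|_F^2-2\operatorname{trace}(\mathbf X^{*\top}\hat{\mathbf X}).\qquad∎$$

## Appendix C. Proof of Theorem 7

We construct a functional whose posterior variance is large and whose conditional variances are small. Here $m=n=L^d$.

**Step 1: the functional.** The hypothesis gives $\mathbb E\operatorname{trace}(\mathbf X^{*\top}\hat{\mathbf X})\ge\gamma n^2/2$. Averaging over pairs of coordinates, we find $k\ne k'$ such that
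$$c_{ij}=\mathbb E\big[(\xi_{ik}\xi_{jk}+\xi_{ik'}\xi_{jk'})\langle x_{ij}\rangle\big]\qquad\text{satisfies}\qquad\sum_{i,j}c_{ij}\ge\frac{\gamma n^2}r .$$
By Lemma 2, $|c_{ij}|\le C_1$ for a constant $C_1$. We may assume $L\ge8rC_1/\gamma$. Otherwise $\gamma^4L^2\le C$, and the theorem holds for any non-zero functional, since correlations are at least $-1$.

Let $\theta_v=\operatorname{dist}(v_1,L\mathbb Z)/L$, where $v_1$ is the first coordinate of the site of $v$. Then $\theta^\top\mathcal L\theta\le Cn/L^2$. The fraction of pairs $(i,j)$ with $|\theta_i-\theta_j|<a$ is at most $4a+2/L$. For $a=\gamma/(16rC_1)$, these pairs contribute at most $\gamma n^2/(2r)$ to $\sum|c_{ij}|$. Hence
$$\sum_{i,j}|\theta_i-\theta_j|\,|c_{ij}|\ge\gamma^2n^2/C .$$
Choose signs $e_{ij}=\pm1$ with $e_{ij}(\theta_j-\theta_i)c_{ij}\ge0$, and define
$$f(\mathbf X)=\sum_{i,j}e_{ij}\,(\xi_{ik}\xi_{jk'}-\xi_{ik'}\xi_{jk})\,x_{ij}.$$

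**Step 2: its variance.** Under (R1),
$$D(\xi_{ik}\xi_{jk'}-\xi_{ik'}\xi_{jk})=(\theta_j-\theta_i)(\xi_{ik}\xi_{jk}+\xi_{ik'}\xi_{jk'}).$$
So $\mathbb E\langle Df\rangle\ge\gamma^2n^2/C$. By (2) and Lemma 2, $\mathbb E\langle-D^2S_0\rangle\le Cn/L^2$. Proposition 3 gives
$$\mathbb E\operatorname{Var}(f)\ge\gamma^4n^3L^2/C .\tag{11}$$

**Step 3: its increments.** Put
$$\mathcal E=\langle\operatorname{Var}(f\mid\mathbf A)\rangle+\langle\operatorname{Var}(f\mid\mathbf B)\rangle .$$
Given $\mathbf B$, the rows $z_i$ are independent, with covariances at most $K\mathbf I_r$. The functional $f$ is linear in them, and the coefficient of $z_i$ has norm at most $|\xi_i|\sum_j|\xi_j||z_j|$. The same holds with the factors exchanged. By Lemma 2,
$$\mathbb E\,\mathcal E\le Cn^3 .\tag{12}$$

Now fix the truth, the data and the means, and work in $L^2$ of the stationary chain. Let $\bar f=\langle f\mid\mathbf A\rangle$, so that $\|f-\bar f\|^2\le\mathcal E$. The successive values of $\mathbf A$ form a Markov chain with transition operator $Pg=\langle\langle g\mid\mathbf B\rangle\mid\mathbf A\rangle$. This operator is self-adjoint, with spectrum in $[0,1]$. We have
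$$(\bar f,(I-P)\bar f)=\|\bar f-\langle\bar f\mid\mathbf B\rangle\|^2\le\|\bar f-\langle f\mid\mathbf B\rangle\|^2\le2\mathcal E .$$
Since $1-x^s\le s(1-x)$ on $[0,1]$,
$$\|\bar f(\mathbf A^{(s)})-\bar f(\mathbf A^{(0)})\|^2=2(\bar f,(I-P^s)\bar f)\le4s\mathcal E .$$
By the triangle inequality, $\|f(\mathbf X^{(s)})-f(\mathbf X^{(0)})\|\le4\sqrt{s\mathcal E}$. Equivalently,
$$\operatorname{Cov}\big(f(\mathbf X^{(0)}),f(\mathbf X^{(s)})\big)\ge\operatorname{Var}(f)-8s\mathcal E .$$
Take expectations and apply (11) and (12). ∎
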